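\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\eqL}{\stackrel{\CL}{=}}
\newcommand{\toL}{\stackrel{\CL}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A short proof of the proportional limit]{A short proof of the proportional
limit for deep linear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
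Bassetti, Ladelli and Rotondo proved that a linear neural network with Gaussian weights,
whose depth grows in proportion to its width, converges to a mixture of Gaussians governed
by a triangular matrix of iterated Brownian integrals. We give a short, self-contained proof
of their theorem. Each layer is coupled with one time step of a linear stochastic
differential equation. Both matrices preserve mean square length, and for this reason the
squared errors of the layers accumulate at most linearly. The argument needs no functional
limit theorem and no diffusion approximation. It treats zero and positive depth-to-width
ratios together, and it yields an explicit error bound.
\end{abstract}

\maketitle

\section{Introduction}

A neural network with random weights is a random function. Its law describes the network
before training, and it is the prior of Bayesian inference. When the width $N$ diverges at
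fixed depth $L$, this law becomes Gaussian. Neal \cite{Neal} showed this for one hidden
layer, and deeper networks are treated in \cite{Lee,Matthews}.

The Gaussian limit has independent output coordinates, and so it misses dependencies which
are present at finite width. These survive if $L/N\to a>0$. For a single input, log-normal
fluctuations in this regime were found in \cite{HaninNica,Hanin}. For linear networks with
any number of inputs and outputs, the limit was determined by Bassetti, Ladelli and Rotondo
\cite{BLR}. They start from a representation of the prior by a product of $L$ triangular
Bartlett matrices \cite{BGIPR}, and prove that this product converges in law to an explicit
matrix of iterated stochastic integrals. Their proof expands each entry of the product over
paths of indices and applies a strong invariance principle to the diagonal. It then rewrites
the sums over paths as nested integrals in a family of enlarged filtrations, and passes to
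the limit one integral at a time. A separate combinatorial estimate handles $a=0$.

The other known approach goes through general convergence theorems for Markov chains. Li,
Nica and Roy \cite{LNR} obtain in this way a diffusion limit for the Gram matrix of the
hidden layers. A concise derivation for linear networks is given in
\cite[Theorem 2.1]{LDNR}, where the convergence is supplied by a functional central limit
theorem and a diffusion approximation theorem, after localization. Limit theorems for
products of random matrices close to the identity \cite{SV,Berger} are of the same nature.

In this paper we prove the theorem of \cite{BLR} with none of these tools. The main step is
Lemma \ref{lem:product}, a second moment computation of a few lines which reduces the
comparison of two products to the comparison of two single factors. Moreover, the factors
need only agree up to $o(N^{-1/2})$. The terms of order $1/N$, which produce the drift of
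the limit, never have to be matched: the normalization $\E[VV^\top]=I$, shared by both
factors, accounts for them. All that is left of the asymptotic analysis is Fisher's normal
approximation of a scalar chi variable. The iterated integrals appear only in the limit, by
variation of constants.

Several ingredients are borrowed. Lemma \ref{lem:product} is a multiplicative counterpart of
the subadditivity of the squared Wasserstein distance for centred independent sums, used by
Mallows \cite{Mallows} and Tanaka \cite{Tanaka}. Coupling each step with a Brownian
increment is a standard device; see \cite{Driver} for matrix walks with Gaussian steps and
\cite{Agazzi} for deep transformers. The description of a triangular matrix Brownian motion
by exponential functionals is classical in the study of the Iwasawa decomposition; see e.g.\
\cite{Biane}. Our contribution is the reduction to one layer through Lemma
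\ref{lem:product}, and the error bound that comes with it (Proposition \ref{prop:rate}).

\section{Setting of the problem}

\subsection{Deep linear networks with a Gaussian prior}

Fix the input dimension $N_0$, the output dimension $D$, and a matrix
$\bX\in\RE^{N_0\times P}$ whose columns are the inputs. The linear network with $L\ge1$
hidden layers of width $N\ge D$ has outputs
\[
 f_{L,N}(\bX|\theta)=\frac{W^{(L)}}{\sqrt N}\cdots\frac{W^{(1)}}{\sqrt N}\,
 \frac{W^{(0)}}{\sqrt{N_0}}\,\bX .
\]
Here $W^{(0)}$ is $N\times N_0$, $W^{(L)}$ is $D\times N$, and the other matrices are
$N\times N$. All the weights $\theta$ are independent, and the entries of $W^{(\ell)}$ have
law $\CN(0,\lambda_\ell^{-1})$. Put $\lambda_L^*=\lambda_0\cdots\lambda_L$.

\medskip
\noindent{\bf Notation.} We write $I$ for the $D\times D$ identity matrix and
$e_1,\dots,e_D$ for its \emph{rows}. For a random matrix, vector or scalar $A$ we set
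$\|A\|_2^2=\E\tr(AA^\top)$. The Wasserstein distance $\CW_2(A,C)$ is the infimum of
$\|A'-C'\|_2$ over all pairs with $A'\eqL A$ and $C'\eqL C$. A \emph{standard Gaussian}
matrix has independent $\CN(0,1)$ entries, and $\chi_n$ is the length of a standard Gaussian
vector in $\RE^n$.

\subsection{The prior as a product of triangular matrices}

A \emph{Bartlett matrix} is a lower triangular $D\times D$ matrix $V$ with independent
entries such that
\[
 \sqrt N\,V_{kk}\eqL\chi_{N-k+1},\qquad \sqrt N\,V_{ki}\sim\CN(0,1)\quad(k>i).
\]
Since $(N-k+1)+(k-1)=N$ and the off-diagonal entries are centred,
\begin{equation}\label{eq:isoV}
 \E[VV^\top]=I .
\end{equation}
Let $\bar V^{L,N}=V^L\cdots V^1$ be a product of $L$ independent Bartlett matrices. The
following representation is due to \cite{BGIPR}; we include a proof.

\begin{proposition}\label{prop:rep}
If $\bZ$ is a standard Gaussian $D\times N_0$ matrix independent of $\bar V^{L,N}$, then
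$f_{L,N}(\bX|\theta)\eqL(N_0\lambda_L^*)^{-1/2}\,\bar V^{L,N}\bZ\bX$.
\end{proposition}

\begin{proof}
The matrices $G^\ell=\sqrt{\lambda_\ell}\,W^{(\ell)}$ are standard Gaussian. Gram--Schmidt
on the rows gives $G^L/\sqrt N=V^LO$, where $O$ has $D$ orthonormal rows. Given the first
$k-1$ rows of $G^L$, the $k$-th row has independent $\CN(0,1)$ coordinates along the first
$k-1$ rows of $O$, and an independent remainder whose length is distributed as
$\chi_{N-k+1}$. So $V^L$ is a Bartlett matrix. Given $G^L$, the matrix $OG^{L-1}$ is
standard Gaussian with $D$ rows; in particular it is independent of $V^L$. Repeat the
argument with $OG^{L-1}$ in place of $G^L$, and so on, $L$ times in all.
\end{proof}

\subsection{The asymptotic regime}

We keep $N_0$, $D$ and $\bX$ fixed and assume that
\begin{equation}\label{eq:regime}
 N\to\infty,\qquad L=L(N),\qquad L/N\to a\in[0,\infty).
\end{equation}

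\section{Main results}

The idea of the proof is already visible for $D=1$. Let $V=\chi_N/\sqrt N$ and
$U=\exp\big(g/\sqrt N-1/(2N)\big)$ with $g\sim\CN(0,1/2)$, so that $\E V^2=\E U^2=1$. For
any coupling of $V$ and $U$, put $\varepsilon=\|V-U\|_2$. Then
$\E[VU]=1-\varepsilon^2/2$, and independent copies of the pair satisfy
\[
 \|V^1\cdots V^L-U^1\cdots U^L\|_2^2=2-2(1-\varepsilon^2/2)^L\le L\varepsilon^2 .
\]
Under the quantile coupling, $V$ and $U$ both equal $1+g/\sqrt N+o(N^{-1/2})$ in mean
square, so $L\varepsilon^2\to0$. The logarithm of $U^1\cdots U^L$ is exactly normal, with
mean $-L/(2N)$ and variance $L/(2N)$, and this identifies the limit. We shall carry out the
same argument for matrices.

\subsection{Prior asymptotics}

Let $W_t^{(k)}$ ($1\le k\le D$) and $W_t^{(k,i)}$ ($1\le i<k\le D$) be independent standard
Brownian motions on $[0,1]$; the weights will not appear again. Put
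\[
 Z_t^{(k)}=\sqrt{a/2}\;W_t^{(k)}-kat/2 .
\]
For a chain $\br=(r_0<r_1<\dots<r_h)$ in $\{1,\dots,D\}$ with $h\ge1$, define
\begin{equation}\label{eq:H}
\begin{split}
 H(\br)=a^{h/2}e^{Z_1^{(r_h)}}
 &\int_0^1 e^{Z^{(r_0)}_{t_1}-Z^{(r_1)}_{t_1}}
  \int_{t_1}^1 e^{Z^{(r_1)}_{t_2}-Z^{(r_2)}_{t_2}}\cdots\\
 &\cdots\int_{t_{h-1}}^1 e^{Z^{(r_{h-1})}_{t_h}-Z^{(r_h)}_{t_h}}\,
  dW^{(r_h,r_{h-1})}_{t_h}\cdots dW^{(r_1,r_0)}_{t_1}.
\end{split}
\end{equation}
Let $\bar V^\infty=\bar V^\infty(a)$ be the lower triangular matrix with entries
\begin{equation}\label{eq:Vinf}
 \bar V^\infty_{kk}=e^{Z_1^{(k)}},\qquad
 \bar V^\infty_{ki}=\sum_{h=1}^{k-i}\ \sum_{i=r_0<\dots<r_h=k}H(\br)\quad(k>i).
\end{equation}

Each integral in \eqref{eq:H} has the form $\int_t^1X_v\,dW_v$, where $X$ is continuous and
independent of $W$. Conditionally on $X$ it is a Wiener integral, and we take its version
continuous in $t$. It is the limit in probability of its Riemann sums, \emph{with either
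left or right endpoints}: given $X$, the error of such a sum is a centred Gaussian variable
whose standard deviation is at most the largest oscillation of $X$ on an interval of the
partition. Left endpoints show that it equals the It\^o integral in an enlarged filtration
used in \cite{BLR}.

The next statement comprises Propositions 3.1 and 3.2 of \cite{BLR}.

\begin{proposition}\label{prop:main}
Let $D\ge1$ and assume \eqref{eq:regime}. Then $\CW_2(\bar V^{L,N},\bar V^\infty)\to0$, and
in particular
\[
 \bar V^{L,N}\toL\bar V^\infty .
\]
For $a=0$ the limit is $I$ and the convergence holds in probability. If moreover
$\lambda_L^*\to\lambda_\infty^*>0$, then
\[
 f_{L,N}(\bX|\theta)\toL\bar V^\infty\frac{\bZ}{\sqrt{N_0\lambda_\infty^*}}\,\bX,
\]
with $\bZ$ a standard Gaussian $D\times N_0$ matrix independent of $\bar V^\infty$.
\end{proposition}

\begin{remark}
In the arXiv version of \cite{BLR}, the factor $a^{h/2}$ in the definition of $H(\br)$ is
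printed as $e^{\frac a2\ln a}$. This is a misprint for $e^{\frac h2\ln a}$, which is the
factor obtained at the end of the proof given there.
\end{remark}

One further scalar estimate makes the proof quantitative. It is given in Appendix
\ref{app:rate} and is not needed for Proposition \ref{prop:main}.

\begin{proposition}\label{prop:rate}
For all $L\ge1$ and $N\ge D\ge1$,
\[
 \CW_2\big(\bar V^{L,N},\bar V^\infty(L/N)\big)\le 9\,D^{3/2}\,\frac{\sqrt L}{N}.
\]
\end{proposition}

\subsection{Posterior asymptotics}

As in \cite{BLR}, the posterior inherits the convergence of the prior. Let $\bX$ contain
both the training and the test inputs. Call $P_N$ the law of $f_{L,N}(\bX|\theta)$ and
$P_\infty$ its limit, and let $\CL(\bY|\bs)$ be the likelihood of the observed labels $\bY$
given the outputs $\bs$.

\begin{proposition}\label{prop:post}
Assume \eqref{eq:regime} and $\lambda_L^*\to\lambda_\infty^*>0$. If $\CL(\bY|\cdot)$ is
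bounded and continuous, with positive integral under $P_\infty$, then the probability
measures proportional to $\CL(\bY|\bs)P_N(d\bs)$ converge weakly to the one proportional to
$\CL(\bY|\bs)P_\infty(d\bs)$.
\end{proposition}

Indeed, by Proposition \ref{prop:main}, $\int\varphi\,\CL\,dP_N\to\int\varphi\,\CL\,dP_\infty$
for every bounded continuous $\varphi$, and one divides by the same relation for
$\varphi=1$. This covers the Gaussian likelihood.

\section{Proofs}

\subsection{Comparing two products}

\begin{lemma}\label{lem:product}
Let $V,U$ be square integrable random $D\times D$ matrices such that
$\E[VV^\top]=\E[UU^\top]=I$ and $\E[VU^\top]$ is diagonal. If $(V^\ell,U^\ell)$,
$\ell=1,\dots,L$, are independent copies of $(V,U)$, then
\[
 \|V^1\cdots V^L-U^1\cdots U^L\|_2^2\le DL\,\varepsilon^2,
 \qquad\text{where }\ \varepsilon=\max_k\|e_k(V-U)\|_2 .
\]
\end{lemma}

\begin{proof}
The matrix $\Delta=\E[(V-U)(V-U)^\top]=2(I-\E[VU^\top])$ is diagonal, with entries in
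$[0,\varepsilon^2]$. Put $A_\ell=V^1\cdots V^\ell$ and $C_\ell=U^1\cdots U^\ell$, with
$A_0=C_0=I$. By independence $\|A_\ell\|_2^2=\|C_\ell\|_2^2=D$, so that
$d_\ell:=\|A_\ell-C_\ell\|_2^2=2D-2\,\E\tr(A_\ell C_\ell^\top)$. Independence and the
Cauchy--Schwarz inequality give
\[
 d_{\ell+1}-d_\ell=\E\tr(A_\ell\,\Delta\,C_\ell^\top)
 \le\varepsilon^2\|A_\ell\|_2\|C_\ell\|_2=D\varepsilon^2 .
\]
Since $d_0=0$, the claim follows.
\end{proof}

\subsection{A linear equation for the limit}

Let $(B_t)_{t\ge0}$ be a lower triangular matrix of independent Brownian motions
$B_{ki}(t)$, with variance $t$ below the diagonal and $t/2$ on the diagonal. Thus
$dB\,dB^\top=\Lambda\,dt$, where $\Lambda=\diag(k-\frac12)_{k=1}^D$. Consider the It\^o
equation
\begin{equation}\label{eq:sde}
 d\Phi_t=\Phi_t\,dM_t,\qquad \Phi_0=I,\qquad M_t=B_t-\tfrac t2\Lambda .
\end{equation}
Like any equation with Lipschitz coefficients, it has a unique strong solution, which is
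continuous and has a square integrable supremum on bounded time intervals
\cite[Sections 5.2--5.3]{KS}. In particular $t\mapsto\Phi_t$ is continuous in mean square.
If $\Phi'$ is the solution driven by $B_{s+\cdot}-B_s$, then
\begin{equation}\label{eq:flow}
 \Phi_{s+t}=\Phi_s\Phi'_t ,
\end{equation}
because both sides solve the same linear equation in $t$, starting from $\Phi_s$.

\begin{lemma}\label{lem:step}
One has $\E[\Phi_t\Phi_t^\top]=I$ for all $t$. If $Dt\le1$, then
$\|e_k(\Phi_t-I-B_t)\|_2\le3Dt$ for every $k$.
\end{lemma}

\begin{proof}
By It\^o's formula, $d(\Phi\Phi^\top)=\Phi\,(dB+dB^\top)\,\Phi^\top$. So $\Phi\Phi^\top$ is
a local martingale with an integrable supremum on bounded intervals, and its mean is
constant.

Since $0\le\Lambda\le DI$, the It\^o isometry gives, for a continuous adapted row vector
$x_s$ and $Dt\le1$,
\[
 \Big\|\int_0^tx_s\,dM_s\Big\|_2\le\Big(\sqrt{Dt}+\frac{Dt}2\Big)\sup_{s\le t}\|x_s\|_2
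 \le\frac32\sqrt{Dt}\,\sup_{s\le t}\|x_s\|_2 .
\]
The choice $x_s=e_k\Phi_s$, which has norm $1$, yields
$\|e_k(\Phi_t-I)\|_2\le\frac32\sqrt{Dt}$. The choice $x_s=e_k(\Phi_s-I)$ then yields
$\|e_k(\Phi_t-I-M_t)\|_2\le\frac94Dt$. Finally $\|e_k(M_t-B_t)\|_2\le\frac12Dt$.
\end{proof}

\begin{lemma}\label{lem:explicit}
For every $a\ge0$ one has $\Phi_a\eqL\bar V^\infty(a)$.
\end{lemma}

\begin{proof}
For $a=0$ both sides equal $I$, so let $a>0$. In coordinates, \eqref{eq:sde} reads
$d\Phi_{ki}=\Phi_{ki}\,dM_{ii}+\sum_{j>i}\Phi_{kj}\,dB_{ji}$. The stochastic exponential of
$M_{ii}$ is $e^{Y^{(i)}}$, where $Y^{(i)}_s=B_{ii}(s)-is/2$. Since $B_{ii}$ has zero
covariation with $B_{ji}$ for $j>i$, variation of constants gives
\begin{equation}\label{eq:vc}
 \Phi_{ki}(s)=e^{Y^{(i)}_s}\Big(\delta_{ki}
 +\sum_{j>i}\int_0^se^{-Y^{(i)}_u}\,\Phi_{kj}(u)\,dB_{ji}(u)\Big).
\end{equation}
By downward induction on $i$, one has $\Phi_{ki}=0$ for $i>k$, and column $i$ of $\Phi$
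depends only on columns $i,\dots,D$ of $B$. Hence each integrand in \eqref{eq:vc} is
independent of its integrator.

Now reverse time. Realize the independent standard Brownian motions in \eqref{eq:H} as
\[
 W^{(j,i)}_t=\frac{B_{ji}(a)-B_{ji}(a-at)}{\sqrt a},\qquad
 W^{(i)}_t=\frac{B_{ii}(a)-B_{ii}(a-at)}{\sqrt{a/2}},
\]
so that $Y^{(i)}_{a-at}=Z^{(i)}_1-Z^{(i)}_t$. If $X$ is continuous and independent of
$B_{ji}$, then
\[
 \int_0^{a-at}X_u\,dB_{ji}(u)=\sqrt a\int_t^1X_{a-av}\,dW^{(j,i)}_v ,
\]
because the left Riemann sums of the first expression are the right Riemann sums of the
second. Therefore, in terms of $F_{ki}(t)=e^{Z^{(i)}_t}\Phi_{ki}(a-at)$, equation
\eqref{eq:vc} becomes
\[
 F_{kk}(t)=e^{Z_1^{(k)}},\qquad
 F_{ki}(t)=\sqrt a\sum_{j=i+1}^k\int_t^1e^{Z^{(i)}_v-Z^{(j)}_v}F_{kj}(v)\,dW_v^{(j,i)}
 \quad(i<k).
\]
Substitute this relation into itself until the second index reaches $k$. At $t=0$ one gets
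exactly one term $H(\br)$ for each chain $i=r_0<\dots<r_h=k$. Since
$F_{ki}(0)=\Phi_{ki}(a)$, this is \eqref{eq:Vinf}.
\end{proof}

\subsection{The diagonal entries}

Let $g\sim\CN(0,1/2)$, and let $q_n$ be the increasing function such that
$q_n(g)\eqL\chi_n$. We need Fisher's approximation in mean square.

\begin{lemma}\label{lem:chi}
As $n\to\infty$, $\eta_n:=\|q_n(g)-\sqrt n-g\|_2\to0$.
\end{lemma}

\begin{proof}
By the central limit theorem and the law of large numbers,
$\chi_n-\sqrt n=(\chi_n^2-n)/(\chi_n+\sqrt n)$ converges in law to $g$. The quantile
functions therefore converge, that is, $q_n(g)-\sqrt n\to g$ almost surely. The convergence
holds in mean square because
\begin{equation}\label{eq:fourth}
 \E(\chi_n-\sqrt n)^4\le n^{-2}\,\E(\chi_n^2-n)^4=12+48/n\le60,
\end{equation}
which makes the squares uniformly integrable.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

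From the path $(B_t)_{t\le1/N}$ define $U=\Phi_{1/N}$ and
\[
 V_{ki}=B_{ki}(1/N)\quad(k\ne i),\qquad
 V_{kk}=\frac1{\sqrt N}\,q_{N-k+1}\big(\sqrt N\,B_{kk}(1/N)\big).
\]
Then $V$ is a Bartlett matrix, and $\E[VV^\top]=\E[UU^\top]=I$ by \eqref{eq:isoV} and Lemma
\ref{lem:step}.

Let $S$ be a diagonal matrix with entries $\pm1$. The process $SBS$ has the same law and the
same diagonal as $B$, and $S\Lambda S=\Lambda$. Replacing $B$ by $SBS$ thus turns $(V,U)$
into $(SVS,SUS)$ without changing its law. Hence $\E[VU^\top]=S\,\E[VU^\top]\,S$ for every
such $S$, which means that $\E[VU^\top]$ is diagonal. So $(V,U)$ satisfies the hypotheses of
Lemma \ref{lem:product}.

The matrix $V-I-B_{1/N}$ is diagonal. As $0\le\sqrt N-\sqrt{N-k+1}\le D/\sqrt N$, its
$k$-th entry has norm at most $\eta_{N-k+1}/\sqrt N+D/N$. Together with Lemma
\ref{lem:step}, this gives
\[
 \|e_k(V-U)\|_2\le\frac{\eta_{N-k+1}}{\sqrt N}+\frac{4D}N .
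\]

Apply the same construction to the increments of $B$ on each interval
$[\frac{\ell-1}N,\frac\ell N]$, $\ell=1,\dots,L$. This produces independent copies
$(V^\ell,U^\ell)$ of $(V,U)$, and $U^1\cdots U^L=\Phi_{L/N}$ by \eqref{eq:flow}. By Lemma
\ref{lem:product},
\begin{equation}\label{eq:key}
 \|V^1\cdots V^L-\Phi_{L/N}\|_2\le\sqrt{\frac{DL}N}\,
 \Big(\max_{1\le k\le D}\eta_{N-k+1}+\frac{4D}{\sqrt N}\Big).
\end{equation}
Under \eqref{eq:regime} the right-hand side tends to $0$ by Lemma \ref{lem:chi}, and
$\|\Phi_{L/N}-\Phi_a\|_2\to0$ by continuity. Now $V^1\cdots V^L\eqL\bar V^{L,N}$, since the
factors are independent and identically distributed, and $\Phi_a\eqL\bar V^\infty$ by Lemma
\ref{lem:explicit}. Hence $\CW_2(\bar V^{L,N},\bar V^\infty)\to0$.

Finally, $(\bar V^{L,N},\bZ)\toL(\bar V^\infty,\bZ)$ by independence. The convergence of the
outputs follows from Proposition \ref{prop:rep} and the continuous mapping theorem. \qed

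\appendix

\section{Proof of Proposition \ref{prop:rate}}\label{app:rate}

We first show that $\eta_n\le5/\sqrt n$. Among all couplings of two square integrable laws
on $\RE$, the monotone one minimizes the mean square distance; see e.g.\
\cite[Section 2]{JS}. It is therefore enough to exhibit one coupling of $\chi_n-\sqrt n$
and $g$ with this error.

Let $\beta$ be a standard Brownian motion in $\RE^n$ and $R_t=|\beta_t|$. By L\'evy's
characterization, $w_t=\int_0^tR_s^{-1}\beta_s\cdot d\beta_s$ is a real Brownian motion, and
It\^o's formula gives $R_1^2-n=2\int_0^1R_t\,dw_t$. Put $\xi=R_1-\sqrt n$ and
$g=\int_0^1\sqrt t\,dw_t\sim\CN(0,1/2)$. Since $R_1^2-n=2\sqrt n\,\xi+\xi^2$,
\[
 2\sqrt n\,(\xi-g)=2\int_0^1\big(R_t-\sqrt{nt}\,\big)\,dw_t-\xi^2 .
\]
Here $R_t-\sqrt{nt}\eqL\sqrt t\,\xi$ and $\E\xi^2\le n^{-1}\E(\chi_n^2-n)^2=2$, so the
stochastic integral has norm at most $1$. By \eqref{eq:fourth},
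$2\sqrt n\,\|\xi-g\|_2\le2+\sqrt{60}<10$, as claimed.

For $1\le k\le D\le N$ one has $N-k+1\ge N/k\ge N/D$, and hence
$\eta_{N-k+1}\le5\sqrt{D/N}\le5D/\sqrt N$. The right-hand side of \eqref{eq:key} is then at
most $9D^{3/2}\sqrt L/N$. Lemma \ref{lem:explicit} with $a=L/N$ completes the proof. \qed

\end{document}
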